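# One Perturbation for All Reward Estimates: The Sharp Price of Turning FTRL into FTPL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Kuhn and Taşkesen proved that the arm-sampling distribution of Follow-the-Regularized-Leader (FTRL) with a separable regularizer can be reproduced by Follow-the-Perturbed-Leader (FTPL). Their noise distribution changes with the reward estimate and is built from the FTRL solution itself. We construct, for every such regularizer, one noise distribution that serves all reward estimates and has independent components. The perturbed leader passes an explicit test with probability exactly $1/e$, and a leader that passes has exactly the FTRL distribution. In particular, plain FTPL selects every arm with at least $1/e$ times its FTRL probability. We also determine when this constant is optimal. For a symmetric separable regularizer, the best constant attainable by any fixed noise distribution, correlated or not, tends to $1/e$ with the number of arms if and only if the regularizer does not behave like the Shannon entropy near zero. Thus $1/e$ is sharp for the Tsallis entropies, the log-barrier and the Euclidean regularizer. Without separability, no dimension-free constant exists.

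## 1 Introduction

FTRL and FTPL are the two standard ways to randomize the choice of an arm in adversarial bandit problems. FTRL samples from the solution of a regularized optimization problem. With the Tsallis entropy it attains optimal regret in both the stochastic and the adversarial regime [21]. FTPL adds noise to the reward estimates and selects the largest entry, which requires no optimization over the simplex.

It is natural to ask whether FTPL can reproduce a given FTRL method. For the Shannon entropy, Gumbel noise does so. With four or more arms, no fixed noise distribution reproduces the log-barrier [6, Proposition 2.2] or the Tsallis entropy [8, Theorem 8].

Li, Kuhn and Taşkesen [13] avoid these obstructions by letting the noise vary. Their main theorem [13, Theorem 3.4] provides, for each separable, strictly convex and differentiable regularizer and each reward estimate $u$, a distribution $\mathbb Q_u$ under which FTPL and FTRL agree at $u$. Their formula for $\mathbb Q_u$ contains the FTRL probabilities, which must therefore be computed first. This leaves open how much of the equivalence survives if the noise is chosen before $u$.

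**Contributions.** We answer this question with a sharp constant.

1. For every separable regularizer there is one product distribution $\mathbb Q$ such that all the $\mathbb Q_u$ can be obtained from $\mathbb Q$ by an accept/reject test with success probability $1/e$ (Theorem 3.4). The test does not use the FTRL solution or its normalizing constant. This strengthens [13, Theorem 3.4] by the uniform bound $\mathbb Q_u\le e\,\mathbb Q$. It also covers the log-barrier, which is excluded there.
2. The constant $1/e$ is optimal, even among correlated noise distributions. We characterize the symmetric regularizers for which it is optimal (Theorem 5.3) and show that separability cannot be dropped (Proposition 5.5).
3. FTPL with independent noise is exactly separable FTRL averaged over an exponentially distributed total mass (Proposition 3.3). For example, Fréchet noise gives Tsallis-regularized FTRL with a random learning rate.
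4. An exact FTRL sample costs expected time $\mathcal O(K)$ for $K$ arms, with no dependence on $u$, the horizon or an error tolerance (Theorem 6.1).

**Related work.** Exact equivalence for two arms is classical [1], and [4] compares the two model classes from the viewpoint of discrete choice theory. Jain, Seth and Tomar [7] recently studied fixed joint noise distributions for the sparse entmax maps. They show that sparsemax is representable for at most three alternatives and 1.5-entmax for at most four, and they give positive additive error bounds beyond these thresholds. The results in [6, 7, 8] establish that exact representation fails. We identify the best multiplicative approximation as $K\to\infty$ and attain it.

Fréchet-type noise is known to match the regret rates of the Tsallis entropy [5, 9]. The correspondence between the two has been used as an approximate one [10, 11]. Remark 1 below gives an exact identity.

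Our sampler combines the classical competing-risks formula for independent clocks with thinning [12], in the spirit of exponential races [14]. Rejection sampling has been used to accelerate Exp3 [2, 17], whose unnormalized probabilities are explicit. Our optimality proof borrows a dyadic averaging lemma from selective prediction [3, 16].

**Notation.** We write $[K]=\{1,\dots,K\}$, with $K\ge2$ throughout. The probability simplex is $\Delta^K$ and its vertices are $\boldsymbol e_k$. Inequalities between vectors hold componentwise, and inequalities between measures hold setwise.

## 2 Multi-Armed Bandits

In round $t\in[T]$, the environment chooses $r_t\in[-1,0]^K$, possibly depending on the past. The learner draws an arm $a_t$ and sees only $r_{t,a_t}$. The regret is
$$\mathcal R(T)=\max_{k\in[K]}\mathbb E\Big[\sum_{t=1}^T(r_{t,k}-r_{t,a_t})\Big].$$
The learner maintains an estimate $u\in\mathbb R^K$ of the cumulative rewards and maps it to an arm-sampling distribution.

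**Follow-the-regularized-leader.** Given a regularizer $\psi$, let $\Phi^R(u;\psi)=\max_{p\in\Delta^K}\,p^\top u-\psi(p)$. FTRL samples from the maximizer $p(u)=\nabla_u\Phi^R(u;\psi)$.

**Definition 1 (Admissible regularizer).** A function $f:[0,1]\to\mathbb R\cup\{+\infty\}$ is *admissible* if it is convex and lower semicontinuous, and if it is finite, strictly convex and differentiable on $(0,1]$. A regularizer $\psi(p)=\sum_k\psi_k(p_k)$ is admissible if every $\psi_k$ is.

This class contains all regularizers in [13, Theorem 3.4]. It also allows an infinite value or slope at $0$. Remark 2 treats an infinite slope at $1$.

**Follow-the-perturbed-leader.** For a distribution $\mathbb Q$ on $\mathbb R^K$, define
$$q_k(u;\mathbb Q)=\mathbb Q\big(k\in\operatorname{argmax}_j\,(u_j+z_j)\big),\qquad \Phi^P(u;\mathbb Q)=\mathbb E_{z\sim\mathbb Q}\big[\max_j(u_j+z_j)-\max_jz_j\big].$$
Subtracting $\max_jz_j$ keeps the potential finite for non-integrable noise. If ties at $u$ have probability zero, then $q(u;\mathbb Q)=\nabla_u\Phi^P(u;\mathbb Q)$ by dominated convergence. As $q_k$ counts ties in favor of arm $k$, our upper bounds hold under every tie-breaking rule.

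We study the following uniform version of the open problem stated in [13, Section 2].

> **Problem.** Given $\psi$, how large can $c$ be if a single distribution $\mathbb Q$ must satisfy
> $$q(u;\mathbb Q)\ge c\,p(u)\qquad\forall u\in\mathbb R^K\,?\tag{1}$$

Exact equivalence corresponds to $c=1$. Condition (1) also limits every exact simulation of FTRL by rejection. Indeed, suppose that for each $u$ some test accepts $z\sim\mathbb Q$ with probability at least $c$, and that the accepted leader has distribution $p(u)$. Then (1) holds.

## 3 Thinned Perturbations

Fix an admissible $\psi$. Each slope $\theta_k=\psi_k'$ is continuous and strictly increasing on $(0,1]$. Extend it to $(0,\infty)$ in any way that preserves these properties, and extend $\psi_k$ accordingly. The *default extension* is $\theta_k(x)=\theta_k(1)+\log x$ for $x>1$.

**Definition 2 (Slope perturbation).** Let $\xi_1,\dots,\xi_K$ be independent standard exponential variables. The *slope perturbation* $\mathbb Q^\psi$ is the distribution of
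$$z=\big(-\theta_1(\xi_1),\dots,-\theta_K(\xi_K)\big).$$

The components of $z$ are independent, and they are identically distributed if the $\theta_k$ coincide. To analyze $\mathbb Q^\psi$, we use the inverse slopes
$$H_k(s)=\sup\big(\{0\}\cup\{x>0:\theta_k(x)\le s\}\big)\in[0,\infty].$$
Each $H_k:\mathbb R\to[0,\infty]$ is continuous and non-decreasing, with limits $0$ and $\infty$ at $-\infty$ and $+\infty$. For $x>0$ we have
$$\theta_k(x)\le s\iff x\le H_k(s).\tag{2}$$
Given $u$, put
$$h_k(t)=H_k(u_k+t),\qquad G_u(t)=\sum_{k=1}^Kh_k(t),\qquad\tau_y=\max\{t:G_u(t)\le y\}\quad(y>0).$$
By continuity, $G_u(\tau_y)=y$. Let $p(u;y)$ be the maximizer of $x^\top u-\psi(x)$ over all $x\ge0$ with $\sum_kx_k=y$. Thus $p(u;1)=p(u)$. The first lemma is the usual optimality condition.

**Lemma 3.1.** *We have $p_k(u;y)=h_k(\tau_y)$ for all $k\in[K]$ and $y>0$.*

*Proof.* If $H_k(s)$ is finite, it is the unique maximizer of $sx-\psi_k(x)$ over $x\ge0$. Hence $(h_k(\tau_y))_k$ uniquely maximizes $x^\top u-\psi(x)+\tau_y\sum_kx_k$ over $x\ge0$. Its entries sum to $y$, so it also solves the constrained problem. ∎

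For $z\sim\mathbb Q^\psi$, define the *leader* $A$ and the *load* $Y$ by
$$A=\operatorname{argmax}_k\,(u_k+z_k),\qquad Y=G_u\big(-\max_k(u_k+z_k)\big).$$

**Lemma 3.2.** *Almost surely, $A$ is unique and $Y$ is finite. For every bounded Borel function $g$,*
$$\mathbb E\big[\mathbf 1_{\{A=k\}}\,g(Y)\big]=\int_{\{G_u<\infty\}}g(G_u(t))\,e^{-G_u(t)}\,\mathrm dh_k(t).\tag{3}$$

*Proof.* Let $X_k=\theta_k(\xi_k)-u_k$. Then $A=\operatorname{argmin}_kX_k$ and $Y=G_u(X_A)\le\sum_kh_k(X_k)=\sum_k\xi_k<\infty$. By (2), $\mathbb P(X_k>t)=e^{-h_k(t)}$. The $X_k$ are thus independent with continuous distributions, so ties have probability zero.

On the open half-line $\{G_u<\infty\}$, the function $h_k$ is finite and continuous, and the law of $X_k$ is $e^{-h_k(t)}\mathrm dh_k(t)$. Given $X_k=t$, arm $k$ leads with probability $\prod_{j\ne k}e^{-h_j(t)}$, in which case $Y=G_u(t)$. Integration over $t$ gives (3). ∎

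The choice $g=1$ identifies FTPL with an average of FTRL solutions.

**Proposition 3.3 (FTPL vs. FTRL with random mass).** *For all $u\in\mathbb R^K$,*
$$\nabla_u\Phi^P(u;\mathbb Q^\psi)=\int_0^\infty e^{-y}\,p(u;y)\,\mathrm dy.$$
*Conversely, consider a product distribution whose marginal distribution functions $F_k$ are continuous, and strictly increasing where $0<F_k<1$. It equals $\mathbb Q^\psi$ for some extended admissible $\psi$.*

*Proof.* In (3), take $g=1$ and write $e^{-G_u(t)}=\int_0^\infty\mathbf 1_{\{t\le\tau_y\}}e^{-y}\,\mathrm dy$. Tonelli's theorem and $h_k(-\infty)=0$ give $q_k(u;\mathbb Q^\psi)=\int_0^\infty e^{-y}h_k(\tau_y)\,\mathrm dy$. Now apply Lemma 3.1.

For the converse, take $\theta_k(x)=-F_k^{-1}(e^{-x})$. This function is continuous and strictly increasing on $(0,\infty)$, and $-\theta_k(\xi_k)$ has distribution function $F_k$. ∎

**Remark 1 (Fréchet noise).** Let $\psi_k(x)=-\eta x^\alpha/\alpha$ on $[0,\infty)$, with $\alpha\in(0,1)$ and $\eta>0$. Then $z_k=\eta\,\xi_k^{\alpha-1}$ is Fréchet distributed with shape $1/(1-\alpha)$. Homogeneity gives $p(u;y)=y\,p(y^{1-\alpha}u)$, so
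$$\nabla_u\Phi^P(u;\mathbb Q^\psi)=\mathbb E\big[p(\Gamma^{1-\alpha}u)\big],\qquad\Gamma\sim\operatorname{Gamma}(2,1).$$
Hence Fréchet FTPL has the same arm-sampling distribution as Tsallis-regularized FTRL with a random learning rate.

To recover FTRL itself, we cancel the factor $e^{-G_u(t)}$ in (3). We accept the leader with probability
$$w_u(z)=e^{Y-1}\,\mathbf 1_{\{Y\le1\}}\in[0,1].$$

**Theorem 3.4 (FTRL vs. FTPL with fixed noise).** *Let $\psi$ be admissible. The product distribution $\mathbb Q^\psi$ has the following properties simultaneously for all $u\in\mathbb R^K$.*

*(i) For every $k\in[K]$, we have $\mathbb E[\mathbf 1_{\{A=k\}}w_u(z)]=p_k(u)/e$. Thus the leader is accepted with probability $1/e$, and an accepted leader has distribution $p(u)$.*

*(ii) The measure $\mathbb Q_u(\mathrm dz)=e\,w_u(z)\,\mathbb Q^\psi(\mathrm dz)$ is a probability distribution with*
$$\nabla_u\Phi^P(u;\mathbb Q_u)=\nabla_u\Phi^R(u;\psi)\qquad\text{and}\qquad\mathbb Q_u\le e\,\mathbb Q^\psi,$$
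*where the gradient is taken with $\mathbb Q_u$ held fixed.*

*(iii) We have $\nabla_u\Phi^P(u;\mathbb Q^\psi)\ge e^{-1}\,\nabla_u\Phi^R(u;\psi)$.*

*Proof.* Apply (3) with $g(y)=e^{y-1}\mathbf 1_{\{y\le1\}}$. By Lemma 3.1,
$$\mathbb E[\mathbf 1_{\{A=k\}}w_u(z)]=\frac1e\int_{-\infty}^{\tau_1}\mathrm dh_k(t)=\frac{h_k(\tau_1)}e=\frac{p_k(u)}e.$$
Summing over $k$ gives $\mathbb E[w_u(z)]=1/e$. This proves (i) and shows that $\mathbb Q_u$ is a probability distribution. As $w_u\le1$, we have $\mathbb Q_u\le e\,\mathbb Q^\psi$. Ties are therefore $\mathbb Q_u$-null, and (i) says that $q(u;\mathbb Q_u)=p(u)$. This proves (ii). Assertion (iii) follows from (i) and $w_u\le1$. ∎

Assertion (i) yields an exact sampler, which we call the *thinned perturbation algorithm* (TPA).

> **Algorithm 1 (TPA).** Input: a reward estimate $u$.
> 1. Draw $z\sim\mathbb Q^\psi$ and find the leader $A$.
> 2. Compute $Y=\sum_kH_k(u_k-u_A-z_A)$.
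> 3. With probability $e^{Y-1}\mathbf 1_{\{Y\le1\}}$ return $A$. Otherwise go to step 1.

**Remark 2 (Infinite slope at one).** The hybrid regularizer of [20] has $\theta_k(x)\to\infty$ as $x\uparrow1$. In such cases set $\theta_k=+\infty$ on $[1,\infty)$, allow $z_k=-\infty$, and reject a draw whose entries all equal $-\infty$. The $H_k$ remain continuous and $G_u(+\infty)\ge K>1$, so $\tau_1$ exists. The proofs of Lemma 3.1 for $y=1$ and of (3) for $g$ supported on $[0,1]$ still apply. Assertion (i) therefore remains true.

## 4 Regret Analysis of TPA

In the bandit problem, the learner starts from $\hat u_0=0$ and draws $a_t$ by running TPA on $\hat u_{t-1}$. It then updates
$$\hat u_t=\hat u_{t-1}+\hat r_t,\qquad\hat r_t=W_t\,r_{t,a_t}\boldsymbol e_{a_t},$$
where $W_t\ge0$ is an importance weight. By Theorem 3.4, $a_t$ has distribution $p_t=p(\hat u_{t-1})$.

If $W_t=1/p_{t,a_t}$, the whole interaction has the same law as under FTRL, even for time-dependent regularizers. All FTRL guarantees then carry over, including those of [21]. Exact weights require root finding, however. The next result allows random weights, as in geometric resampling [15]. Its proof is the standard FTRL argument; compare [13, Theorem 4.1].

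**Theorem 4.1 (Regret of TPA).** *Let $\psi$ be admissible and finite. Suppose that every $\psi_k$ is twice continuously differentiable on $(0,1)$ with $\psi_k''(x)\ge1/(Bx^\gamma)$, where $B>0$ and $\gamma\in[1,2)$. Suppose also that, given the past, $r_t$ and $a_t$, the weight $W_t$ has mean $1/p_{t,a_t}$ and second moment at most $\kappa/p_{t,a_t}^2$. Then*
$$\mathcal R(T)\le\max_k\psi(\boldsymbol e_k)-\min_{p\in\Delta^K}\psi(p)+\frac\kappa2BTK^{2-\gamma}.$$

*Proof.* Write $\Phi=\Phi^R(\cdot;\psi)$, $a=a_t$ and $\hat r_t=-\ell\boldsymbol e_a$, where $0\le\ell\le W_t$. The curvature bound forces $\theta_k(0+)=-\infty$. Thus $p_t>0$, the estimate $\hat r_t$ is unbiased, and $\theta_k(p_{t,k})-\hat u_{t-1,k}$ does not depend on $k$. With $D_\psi$ denoting the Bregman divergence, it follows that
$$\Phi(\hat u_t)-\Phi(\hat u_{t-1})-p_t^\top\hat r_t=\max_{x\in\Delta^K}\ \ell\,(p_{t,a}-x_a)-D_\psi(x,p_t).$$
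The objective is nonpositive if $x_a\ge p_{t,a}$. Otherwise $D_\psi(x,p_t)\ge(p_{t,a}-x_a)^2/(2Bp_{t,a}^\gamma)$. The maximum is therefore at most $Bp_{t,a}^\gamma\ell^2/2$. Its conditional expectation is at most
$$\frac{\kappa B}2\sum_kp_{t,k}^{\gamma-1}\le\frac{\kappa B}2K^{2-\gamma}.$$
Sum over $t$, use $\Phi(\hat u_T)\ge\hat u_{T,k}-\psi(\boldsymbol e_k)$ and $\Phi(0)=-\min_{\Delta^K}\psi$, and take expectations. ∎

Section 6 constructs weights with $\kappa=9/8$. For $\psi_k(x)=-2\eta\sqrt x$ we have $B=2/\eta$ and $\gamma=3/2$. The choice $\eta=\frac34\sqrt T$ then gives $\mathcal R(T)\le3\sqrt{KT}$, using i.i.d. Fréchet noise and without computing $p_t$.

## 5 Optimality of TPA

We now ask whether another noise distribution can beat $1/e$. Fix an admissible function $f$ with slope $\theta=f'$, and let $\psi(p)=\sum_{k=1}^Kf(p_k)$. Define
$$\rho_K(f)=\sup\{c:\text{ some distribution }\mathbb Q\text{ on }\mathbb R^K\text{ satisfies (1)}\}.$$
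The distribution may depend on $f$ and $K$, and it may be correlated or singular. Theorem 3.4 gives $\rho_K(f)\ge1/e$. Gumbel noise achieves $c=1$ for $f(x)=x\log x$, so some regularizers must be excluded from a matching upper bound.

**Definition 3 (Shannon-like regularizer).** We call $f$ *Shannon-like* if there is $R>1$ with
$$0<\liminf_{x\downarrow0}\big[\theta(Rx)-\theta(x)\big]\le\limsup_{x\downarrow0}\big[\theta(Rx)-\theta(x)\big]<\infty.$$

We will show that these are the only exceptions. The first lemma extracts from any other $f$ a sequence of probability scales on which $\theta$ varies at very different rates.

**Lemma 5.1 (Separated scales).** *Suppose that $f$ is not Shannon-like. For all $\varepsilon,\delta\in(0,1)$, $R>1$ and $n\in\mathbb N$, there are $x_1,\dots,x_n\in(0,\delta)$ with*
$$\theta(x_i)-\theta(x_i/R)<\theta(x_j)-\theta((1-\varepsilon)x_j)\qquad\forall\,i<j.\tag{4}$$

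*Proof.* Both sides of (4) are always positive and finite. Since $f$ is not Shannon-like, one of the following two cases occurs.

In the first case, $\limsup_{x\downarrow0}[\theta(x)-\theta(x/R_0)]=\infty$ for some $R_0>1$. Choose $m$ with $(1-\varepsilon)^m\le1/R_0$. Then
$$\theta(x)-\theta(x/R_0)\le\sum_{h=0}^{m-1}\big[\theta((1-\varepsilon)^hx)-\theta((1-\varepsilon)^{h+1}x)\big].$$
The right side of (4) is therefore unbounded on $(0,\delta)$, and we can choose $x_1,x_2,\dots,x_n$ in this order.

In the second case, $\liminf_{x\downarrow0}[\theta(x)-\theta(x/R_0)]=0$ for every $R_0>1$. The left side of (4) then has infimum zero on $(0,\delta)$, and we can choose $x_n,x_{n-1},\dots,x_1$ in this order. ∎

The second lemma is known [3, 16], and we include its short proof. For $n=2^d$, draw $h$ uniformly from $\{0,\dots,d-1\}$. Split $[n]$ into $2^h$ consecutive blocks of equal length and select one uniformly. Its left half $I$ and right half $J$ form a *random dyadic pair*. We write $\bar v_I$ for the average of a vector $v$ over $I$.

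**Lemma 5.2 (Dyadic averaging).** *Every $v\in[0,M]^n$ satisfies $\mathbb E|\bar v_I-\bar v_J|\le M/\sqrt d$.*

*Proof.* Draw an index uniformly from $[n]$, and let $\mu_h$ be the average of $v$ over the block of length $2^{d-h}$ that contains it. Then $\mu_0,\dots,\mu_d$ is a martingale in $[0,M]$. Moreover, $2|\mu_{h+1}-\mu_h|$ is the absolute difference between the averages over the two halves of that block. Hence
$$\mathbb E(\bar v_I-\bar v_J)^2=\frac4d\sum_{h=0}^{d-1}\mathbb E(\mu_{h+1}-\mu_h)^2=\frac4d\operatorname{Var}(\mu_d)\le\frac{M^2}d.$$
Jensen's inequality gives the claim. ∎

**Theorem 5.3 (Optimality of $1/e$).** *Let $f$ be admissible.*

*(i) If $f$ is not Shannon-like, then $\lim_{K\to\infty}\rho_K(f)=1/e$.*

*(ii) If $f$ is Shannon-like, then $\inf_K\rho_K(f)>1/e$.*

To prove (i), we construct a random reward estimate together with a designated test arm. We show that, for every fixed noise vector, the test arm's chance of leading, divided by its FTRL probability, averages to at most about $\max_{v\ge0}ve^{-v}=1/e$. Since this holds for each noise vector, it holds for each noise distribution.

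*Proof of (i).* **Step 1: Parameters.** Fix $\varepsilon\in(0,1/8)$. Choose $M\ge1$, then $d\in\mathbb N$ and $n=2^d$, and then $L\ge1$, such that
$$2e^{-\varepsilon M/2}\le\varepsilon^2,\qquad M/\sqrt d\le\varepsilon,\qquad nMe^{-\varepsilon L/(2n)}\le\varepsilon.\tag{5}$$
Apply Lemma 5.1 with $R=L/\varepsilon$ and $\delta=\varepsilon/(nM)$ to obtain $x_1,\dots,x_n$. Put $y_j=x_j/R=\varepsilon x_j/L$. None of these quantities depends on $K$.

**Step 2: Reward estimates.** A *configuration* $(i,J)$ consists of an index $i\in[n]$ and a nonempty set $J\subseteq\{i+1,\dots,n\}$. It specifies the following roles, each with a mass.

| Role | Number | Mass of each |
|---|---|---|
| test arm | $1$ | $(1-\varepsilon)x_i$ |
| guards | $g=\lfloor\varepsilon/x_i\rfloor$ | $x_i$ |
| sentinels of type $l$, for each $l\le i$ | $m_l=\lfloor\varepsilon/(ny_l)\rfloor$ | $y_l$ |
| rivals of type $j$, for each $j\in J$ | $N_j=\lfloor(1-3\varepsilon)/(\lvert J\rvert x_j)\rfloor$ | $x_j$ |

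As $y_j\le x_j<\varepsilon/n$ for all $j$, we have
$$g\ge\frac\varepsilon{2x_i},\qquad m_l\ge\frac\varepsilon{2ny_l},\qquad N_jx_j\ge\frac{1-4\varepsilon}{|J|}.\tag{6}$$
The total mass of the roles is at most $x_i+\varepsilon+\varepsilon+(1-3\varepsilon)<1$.

Let $N$ be the largest number of roles in any configuration, and let $K>N^2$. Given an injective assignment of roles to arms, divide the remaining mass equally among the unassigned arms. This defines a strictly positive $p\in\Delta^K$. Set $u_k=\theta(p_k)$ for all $k$. The optimality conditions give $p(u)=p$.

For $z\in\mathbb R^K$, let $\pi_{i,J}(z)$ be the fraction of assignments for which the test arm maximizes $u_k+z_k$. If $\mathbb Q$ satisfies (1), then averaging over assignments gives
$$c(1-\varepsilon)\le\mathbb E_{z\sim\mathbb Q}\big[\pi_{i,J}(z)/x_i\big]\qquad\text{for every configuration }(i,J).\tag{7}$$

**Step 3: Reduction to independent ranks.** Fix $z$ and rank the arms by decreasing $z_k$, breaking ties arbitrarily. For $s\in(0,1]$, let $\zeta(s)$ be the noise of the arm of rank $\lceil Ks\rceil$. The function $\zeta$ is non-increasing.

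Give each role $r$ an independent uniform variable $U_r\in(0,1]$, and define its *score* as $\theta(\text{mass of }r)+\zeta(U_r)$. We write $U_0$ for the variable of the test arm. Let $\mathcal W$ be the event that no role has a higher score than the test arm.

The ranks $\lceil KU_r\rceil$ are distinct with probability at least $1-N^2/K$. Conditionally on being distinct, they define a uniformly random injective assignment. Hence
$$\pi_{i,J}(z)\le\frac{\mathbb P(\mathcal W)}{1-N^2/K}.\tag{8}$$

**Step 4: Bounding $\mathbb P(\mathcal W)$.** For $j\in[n]$, define
$$b_j=\max_{l\le j}\big[\theta(y_l)+\zeta(\varepsilon x_l)\big],\qquad S_j=\big\{s\in(0,Mx_j]:\theta((1-\varepsilon)x_j)+\zeta(s)\ge b_j\big\}.$$
Let $v_j$ be the Lebesgue measure of $S_j$ divided by $x_j$. Then $b_1\le\dots\le b_n$ and $v\in[0,M]^n$. The vector $v$ depends on $z$ but not on the configuration.

We set aside three events.

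- $\mathcal E_1$ is the event that $U_0\le\varepsilon x_i$. Its probability is $\varepsilon x_i$.
- $\mathcal E_2$ is the event that $U_0>Mx_i$ and $U_0<U_r$ for every guard $r$. By (5) and (6),
$$\mathbb P(\mathcal E_2)=\int_{Mx_i}^1(1-s)^g\,\mathrm ds\le\frac{e^{-gMx_i}}g\le\frac{2x_i}\varepsilon e^{-\varepsilon M/2}\le\varepsilon x_i.$$
- $\mathcal E_3$ is the event that $U_0\le Mx_i$ and, for some $l\le i$, every sentinel $r$ of type $l$ has $U_r>\varepsilon x_l$. Since $\varepsilon x_l=Ly_l$, (5) and (6) give
$$\mathbb P(\mathcal E_3)\le Mx_i\sum_{l\le i}e^{-m_lLy_l}\le Mx_i\,n\,e^{-\varepsilon L/(2n)}\le\varepsilon x_i.$$

Suppose that $\mathcal W$ occurs and none of these events does. We claim that $U_0\in S_i$, and that $U_r\notin S_j$ for every $j\in J$ and every rival $r$ of type $j$.

Each guard $r$ has a larger mass than the test arm. Thus $\mathcal W$ forces $\zeta(U_0)>\zeta(U_r)$ and hence $U_0<U_r$. As $\mathcal E_2$ fails, $U_0\le Mx_i$. As $\mathcal E_3$ fails, for each $l\le i$ some sentinel has score at least $\theta(y_l)+\zeta(\varepsilon x_l)$. The test arm therefore has score at least $b_i$, which shows that $U_0\in S_i$.

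As $\mathcal E_1$ fails, the score of the test arm is at most
$$\theta(x_i)+\zeta(\varepsilon x_i)\le b_i+\theta(x_i)-\theta(y_i).$$
A rival $r$ of type $j$ with $U_r\in S_j$ would have score at least
$$b_j+\theta(x_j)-\theta((1-\varepsilon)x_j)>b_i+\theta(x_i)-\theta(y_i),$$
where we used $j>i$ and (4). This contradicts $\mathcal W$ and proves the claim.

By independence and (6), we conclude that
$$\mathbb P(\mathcal W)\le3\varepsilon x_i+v_ix_i\prod_{j\in J}(1-v_jx_j)^{N_j}\le x_i\Big(3\varepsilon+v_i\,e^{-(1-4\varepsilon)\bar v_J}\Big).\tag{9}$$

**Step 5: Averaging over configurations.** Draw a random dyadic pair $(I,J)$ and then draw $i$ uniformly from $I$. This yields a configuration whose distribution does not depend on $z$. By Lemma 5.2 and (5),
$$\mathbb E\big[v_ie^{-(1-4\varepsilon)\bar v_J}\big]=\mathbb E\big[\bar v_Ie^{-(1-4\varepsilon)\bar v_J}\big]\le\mathbb E\big[\bar v_Je^{-(1-4\varepsilon)\bar v_J}\big]+\varepsilon\le\frac1{e(1-4\varepsilon)}+\varepsilon.$$
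This bound holds for every $z$. Average (7) over the configuration and insert (8) and (9). We obtain
$$\rho_K(f)\le\frac1{(1-\varepsilon)(1-N^2/K)}\Big(4\varepsilon+\frac1{e(1-4\varepsilon)}\Big).$$
Letting $K\to\infty$ and then $\varepsilon\downarrow0$ gives $\limsup_K\rho_K(f)\le1/e$. Theorem 3.4 supplies the matching lower bound. ∎

*Proof of (ii).* Use the default extension, and take $R$ from Definition 3. The function $\theta(Rx)-\theta(x)$ is continuous and positive on $(0,\infty)$, and it equals $\log R$ for $x\ge1$. By Definition 3, its values therefore lie in some interval $[d_1,d_2]\subset(0,\infty)$.

It follows that $\theta$ maps $(0,\infty)$ onto $\mathbb R$, and that its inverse $H$ satisfies $H(s+d_1)\le RH(s)\le H(s+d_2)$. With $C=R^{\lceil d_2/d_1\rceil}$, we thus have
$$RH(s)\le H(s+d_2)\le CH(s)\qquad\forall s\in\mathbb R.$$
Consequently, $G_u\le C$ on $(\tau_1,\tau_1+d_2]$, while $h_k$ increases by at least $(R-1)p_k(u)$ on this interval. Formula (3) with $g=1$ gives
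$$q_k(u;\mathbb Q^\psi)\ge\big(e^{-1}+(R-1)e^{-C}\big)\,p_k(u).$$
The constant does not depend on $K$, $k$ or $u$. ∎

**Corollary 5.4 (Standard regularizers).** *Suppose that $f$ is admissible and twice continuously differentiable near $0$, and that $xf''(x)$ tends to $0$ or to $\infty$ as $x\downarrow0$. Then $\rho_K(f)\to1/e$. In particular, this holds for*

- *the Tsallis entropies $f(x)=-x^\alpha$ with $\alpha\in(0,1)$;*
- *the log-barrier $f(x)=-\log x$;*
- *the entmax regularizers $f(x)=x^\alpha$ with $\alpha>1$, including the Euclidean regularizer.*

*Proof.* For every $R>1$, the increment $\theta(Rx)-\theta(x)=\int_x^{Rx}sf''(s)\,\frac{\mathrm ds}s$ tends to $0$ or to $\infty$. Hence $f$ is not Shannon-like. ∎

For each of these regularizers, no constant in Theorem 3.4 can be improved uniformly in $K$, because an improvement in any of the three assertions would give (1) with $c>1/e$. By Remark 1, i.i.d. Fréchet noise is thus asymptotically the best fixed perturbation for imitating the Tsallis entropy in the sense of (1).

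We close this section by showing that separability is needed.

**Proposition 5.5 (Non-separable regularizers).** *Let $K$ be even and $\psi(p)=\frac12\|p\|_2^2+\sum_{j=1}^{K/2}(p_{2j-1}-p_{2j})^2$. If $\mathbb Q$ satisfies (1), then $c\le3/K$.*

*Proof.* The events $\{z_k>z_j\ \forall j\ne k\}$ are disjoint, so one of them has probability at most $1/K$. Fix the corresponding $k$, and let $k'$ be the arm paired with it. Put $p=\frac13\boldsymbol e_k+\frac23\boldsymbol e_{k'}$ and $u=\nabla\psi(p)=-\frac13\boldsymbol e_k+\frac43\boldsymbol e_{k'}$. Then $p(u)=p$. Since $u_k$ is the unique smallest entry of $u$, arm $k$ can lead only if $z_k>z_j$ for all $j\ne k$. Hence $c/3\le q_k(u;\mathbb Q)\le1/K$. ∎

## 6 Computational Efficiency of TPA

The bisection method of [13, Theorem 6.1] approximates $p(u)$. Its number of passes over the arms is logarithmic in $K$, the range of $u$ and the inverse tolerance. TPA samples exactly, with a constant expected number of passes.

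We count arithmetic operations, evaluations of $\theta_k$ and $H_k$, and draws of uniform or exponential variables at unit cost.

**Theorem 6.1 (Complexity of TPA).** *Let $\psi$ be admissible and $u\in\mathbb R^K$. TPA returns an arm $a\sim p(u)$ in expected time $\mathcal O(K)$. In additional expected time $\mathcal O(K(1+\log_2\log_2K))$, one can generate a weight $W>0$ with*
$$\mathbb E[W\mid a]=\frac1{p_a(u)},\qquad\mathbb E[W^2\mid a]\le\frac9{8\,p_a(u)^2}.$$
*The implied constants are universal.*

*Proof.* Each trial of TPA costs $\mathcal O(K)$, and the expected number of trials is $e$ by Theorem 3.4.

Write $p_a=p_a(u)$. By (2) and Lemma 3.1, every $x\in(0,1]$ satisfies
$$x\le p_a\iff\theta_a(x)-u_a\le\tau_1\iff G_u(\theta_a(x)-u_a)\le1.$$
We can therefore compare $x$ with $p_a$ in time $\mathcal O(K)$.

Find $j^\star=\min\{j\ge1:2^{-j}\le p_a\}$ by doubling $j$ and then bisecting. This takes $\mathcal O(1+\log j^\star)$ comparisons. Since $j^\star\le1+\log_2(1/p_a)$ and $a\sim p(u)$, we have $\mathbb E[j^\star]\le1+\log_2K$. Jensen's inequality gives the stated running time.

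Put $b=2^{j^\star-1}$, so that $b\le1/p_a\le2b$. Draw $V$ uniformly from $[b,2b]$. Set $W=b$ if $1/V\le p_a$, and $W=2b$ otherwise. This needs one more comparison and gives $\mathbb E[W\mid a]=1/p_a$. Finally, $(W-b)(W-2b)=0$ implies
$$\mathbb E[W^2\mid a]=\frac{3b}{p_a}-2b^2\le\frac9{8p_a^2}.\qquad∎$$

For comparison, conditional geometric resampling produces importance weights for Fréchet-type FTPL in expected time $\mathcal O(K\log K)$ [11, 18]. Prod-type methods [19] also avoid optimization, but they approximate the FTRL update.

## 7 Concluding Remarks and Limitations

One product distribution suffices to simulate a separable FTRL method exactly at all reward estimates, with $e$ draws on average. For symmetric regularizers that are not Shannon-like, no fixed noise distribution admits a better acceptance probability uniformly in the number of arms.

Several limitations remain.

- The acceptance test depends on $u$. This is unavoidable, since a test independent of $u$ would yield an exact fixed representation, contrary to [6, 8] and Theorem 5.3.
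- Without the test, Theorem 3.4(iii) is a one-sided comparison. It does not by itself transfer regret bounds to plain FTPL.
- We have not proved best-of-both-worlds bounds for the random weights of Theorem 6.1.
- As in [13], the running times assume that the inverse slopes are cheap to evaluate, which may fail for hybrid regularizers.
- Theorem 5.3(i) is asymptotic, and we do not determine $\rho_K(f)$ for fixed $K$. The appendix shows that it always exceeds $1/e$, so the limit is necessary.

## Appendix: Correlated Noise for a Fixed Number of Arms

**Proposition A.1.** *Let $c_2=1$ and $c_K=(1-\frac1{K-1})^{K-2}$ for $K\ge3$, so that $c_K>1/e$. For every admissible $\psi$, some distribution $\mathbb Q$ satisfies (1) with $c=c_K$.*

*Proof.* Put $b=K-1$. Draw $\xi$ uniformly from $\{x\ge0:\sum_kx_k=b\}$, and let $\mathbb Q$ be the law of $(-\theta_k(\xi_k))_k$. Fix $u$ and write $p=p(u)$.

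Suppose that $\xi_k<p_k$ and $\xi_j>p_j$ for all $j\ne k$. By (2) and Lemma 3.1, we then have $\theta_k(\xi_k)-u_k\le\tau_1<\theta_j(\xi_j)-u_j$ for all $j\ne k$, so arm $k$ is the unique leader. For $K=2$, this event has probability $p_k$.

For $K\ge3$, the variable $\xi_k$ has density $(1-x/b)^{K-2}$ on $[0,b]$. Given $\xi_k=x<p_k$, all other coordinates exceed their $p_j$ with probability $(1-\frac{1-p_k}{b-x})^{K-2}$. Therefore
$$q_k(u;\mathbb Q)\ge\int_0^{p_k}\Big(1-\frac{x+1-p_k}b\Big)^{K-2}\mathrm dx\ge c_K\,p_k.\qquad∎$$

## References

[1] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.

[2] S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166, 2021.

[3] A. Drucker. High-confidence predictions under adversarial uncertainty. ACM Transactions on Computation Theory, 2013.

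[4] G. Feng, X. Li and Z. Wang. On the relation between several discrete choice models. Operations Research, 2017.

[5] J. Honda, S. Ito and T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. ALT, 2023.

[6] J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. Econometrica, 2002.

[7] S. Jain, A. Seth and Y. Tomar. When can entmax be sampled by additive score noise? arXiv:2612.17151, 2026.

[8] B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. NeurIPS, 2019.

[9] J. Lee, J. Honda, S. Ito and M. Oh. Follow-the-perturbed-leader with Fréchet-type tail distributions: Optimality in adversarial bandits and best-of-both-worlds. COLT, 2024.

[10] J. Lee, J. Honda, S. Ito and M. Oh. Revisiting follow-the-perturbed-leader with unbounded perturbations in bandit problems. arXiv:2508.18604, 2025.

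[11] J. Lee, J. Honda, S. Ito and C. Kim. Adaptive learning rates with surrogate probability for follow-the-perturbed-leader. arXiv:2606.06043, 2026.

[12] P. Lewis and G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. Naval Research Logistics Quarterly, 1979.

[13] M. Li, D. Kuhn and B. Taşkesen. Optimism in the face of ambiguity principle for multi-armed bandits. arXiv:2409.20440, 2024.

[14] C. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*, MIT Press, 2016.

[15] G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. JMLR, 2016.

[16] M. Qiao and G. Valiant. A theory of selective prediction. COLT, 2019.

[17] R. Sato and S. Ito. Fast EXP3 algorithms. arXiv:2512.11201, 2025.

[18] B. Chen, J. Lee and J. Honda. Geometric resampling in nearly linear time for follow-the-perturbed-leader with best-of-both-worlds guarantee in bandit problems. ICML, 2025.

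[19] J. Zimmert and T. Marinov. PRODuctive bandits: Importance weighting no more. NeurIPS, 2024.

[20] J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.

[21] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.
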